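\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\vt}{\widetilde{\vartheta}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Semiparametric goodness-of-fit of log-linear models for clustered
overdispersed data in large sparse tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For independent clusters with covariance matrices proportional to the
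multinomial one, divergence test-statistics divided by an estimated design
effect are known to be asymptotically chi-square in a fixed table. This paper
extends that result to a growing number $M$ of cells and growing cluster sizes,
for log-linear models with $O(\sqrt{M})$ parameters that satisfy explicit
leverage conditions. Only two moments of the clusters are specified. If the
cell probabilities are of order $1/M$ and the $N$ clusters are overdispersed
and of bounded size, $N/\sqrt{M}\to\infty$ suffices for the chi-square
test-statistic with the quasi-maximum likelihood estimator, so almost all cells
may be empty. For general smooth divergences $N/M^{3/2}\to\infty$ suffices.
The $n$-inflated distribution shows that neither order can be improved.
\end{abstract}

\noindent\textbf{Keywords}: Clustered multinomial data; Design effect;
Log-linear model; Quasi minimum divergence estimator; Sparse contingency table.

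\section{Introduction}

Categorical responses are frequently collected in groups, such as households or
classrooms. Members of a group tend to answer alike. This inflates Pearson's
statistic, and the usual remedy is to divide it by an estimated design effect.
The theory behind the remedy keeps the table fixed while the sample grows. Yet
a survey with six questions of five categories each has $15625$ cells, most of
which stay empty after a thousand households have been visited. Tables of this
kind require a different asymptotic theory.

Let $Y^{(\ell)}=(Y_1^{(\ell)},\dots,Y_M^{(\ell)})^T$, $\ell=1,\dots,N$, be the
frequency tables of $N$ independent clusters with non-random sizes $n_\ell$.
All individuals share a vector $p$ of positive cell probabilities. The only
distributional assumption is
\begin{equation}\label{mom}
\E[Y^{(\ell)}]=n_\ell p,\qquad
\Var[Y^{(\ell)}]=\vartheta_\ell n_\ell\,(\diag(p)-pp^T).
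\end{equation}
A common intracluster correlation $\rho^2$ gives
$\vartheta_\ell=1+(n_\ell-1)\rho^2$, but no relation among the $\vartheta_\ell$
is needed here. One example is the $n$-inflated distribution of Cohen (1976)
and Altham (1976). With probability $\rho^2$ the cluster is \emph{clumped},
meaning that all its members fall in one cell drawn from $p$, and otherwise it
is multinomial. A log-linear model is a family
\begin{equation}\label{model}
p(\theta)=\frac{\exp\{W\theta\}}{1_M^T\exp\{W\theta\}},\qquad
\theta\in\mathbb{R}^{M_0},
\end{equation}
where $(1_M,W)$ has full column rank and $d=M-M_0-1\geq1$. The sizes, the
cluster distributions, $M$, $W$ and $p$ may all depend on $N$, and limits are
taken as $N\to\infty$.

Write $n_+=\sum_\ell n_\ell$, $n_{\max}=\max_\ell n_\ell$ and
$V=\sum_\ell n_\ell\vartheta_\ell>0$. The design is summarized by
\[
\vartheta=\frac{V}{n_+},\qquad m=\frac{n_+}{\vartheta},\qquad
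K=\frac{n_+}{n_{\max}},\qquad L=\frac{V}{n_{\max}^2}.
\]
Here $\vartheta$ is the overall design effect, $m$ is the effective sample
size, and $K$ and $L$ are effective numbers of clusters. Since
$0\le Y_r^{(\ell)}\le n_\ell$ forces $\vartheta_\ell\le n_\ell$, one has
$L\le K\le\min(m,N)$. Also $K^2=mL$. If the sizes are bounded and
$\vartheta_\ell\ge1$, then $m$, $K$ and $L$ are all of order $N$.

Earlier work follows two lines. The first deals with clusters in a fixed table.
Brier (1980) corrected the classical tests under the Dirichlet-multinomial
distribution, and Rao and Scott (1981, 1984) under general survey designs.
Alonso-Revenga, Mart\'{\i}n and Pardo (2016, Theorems 2.4 and 3.3) obtained the
$\chi^2_d$ limit of corrected $\phi$-divergence test-statistics from
(\ref{mom}), with a common $\rho^2$ and finitely many fixed sizes. Hansen and
Lee (2019) allow growing sizes in fixed dimension, under a negligibility
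condition that corresponds to $L\to\infty$. The second line deals with growing
tables under multinomial sampling. It includes the normal limits of Morris
(1975) and, for log-linear models with closed-form estimators, Koehler (1986).
Haberman (1988) showed that Pearson's test can fail when expected counts are
small. Zelterman (1987) subtracted the diagonal terms of the statistic, and
Fletcher (2012) and Afroz et al.\ (2020) divided by a related quantity to
estimate overdispersion. For simple hypotheses, Rempa{\l}a and Weso{\l}owski
(2016) and Kim (2018) located the passage from Poisson to normal limits at
sample sizes of order $\sqrt M$. Cai et al.\ (2023) used a de-biased statistic
to compare groups of sparse multinomial vectors.

The present paper extends the theorems of Alonso-Revenga et al.\ (2016) to
growing tables, keeping their test-statistics and their degrees of freedom.
Their estimator of the design effect turns out to cancel the diagonal terms
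that Zelterman's statistic subtracts. The main task is to show that this
cancellation survives the estimation of a growing number of parameters when
only (\ref{mom}) is known. For models with $M_0=O(\sqrt M)$ that satisfy the
leverage condition (A) below, the conclusions are as follows.
\begin{itemize}
\item With the quasi-maximum likelihood estimator, the design effect is
estimated consistently and the corrected chi-square test-statistic is
approximately $\chi^2_d$, provided that $L\sqrt M\,p_r\to\infty$ outside a
vanishing fraction of the cells. For $n$-inflated clusters of a common size
$n$, with $n\rho^2$ bounded away from zero, this condition is also necessary
for the two conclusions to hold together.
\item Every pair of smooth divergences, one for testing and one for estimating,
is covered under a stronger condition (C). For cell probabilities of order
$1/M$ and leverage $O(\sqrt M)$, it reads $K/M^{3/2}\to\infty$. An explicit
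bias appears at the boundary of this range.
\end{itemize}
Condition (A) is not claimed to be necessary. The testing problem is
\[
H_0:\ p=p(\theta)\text{ for some }\theta\qquad\text{vs.}\qquad
H_1:\ p\neq p(\theta)\text{ for all }\theta,
\]
and $H_0$ and (\ref{mom}) are assumed throughout, except that Theorem
\ref{power} concerns $H_1$.

\section{Goodness-of-fit (GOF) test-statistics in growing tables for equal
cluster sizes}\label{sec2}

In this section $n_\ell=n$. The notation is kept general because, apart from
the statements about $n$-inflated clusters, equality of the sizes is used only
through (\ref{D}) below.

Let $Y=\sum_\ell Y^{(\ell)}$ and $\widehat p=Y/n_+$. A function $\phi$ is
called \emph{admissible} if it is convex on $(0,\infty)$, four times
continuously differentiable near $1$, and satisfies
$\phi(1)=\phi'(1)=0<\phi''(1)$. With the usual conventions at zero, put
\[
T^{\phi}(Y,\theta)=\frac{2n_+}{\phi''(1)}\sum_{r=1}^Mp_r(\theta)\,
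\phi\!\left(\frac{\widehat p_r}{p_r(\theta)}\right).
\]
The choice $\phi(z)=(z-1)^2/2$ gives Pearson's $X^2(Y,\theta)$. A quasi minimum
$\phi$-divergence estimator $\hth_\phi$ is a global minimizer of
$T^\phi(Y,\cdot)$. The semiparametric estimator of the design effect is
\begin{equation}\label{deff}
\vt_\phi=\frac{1}{n_+(M-1)}\sum_{r=1}^M\frac{s_r^2}{p_r(\hth_\phi)},\qquad
s_r^2=\frac{N}{N-1}\sum_{\ell=1}^N(Y_r^{(\ell)}-n\widehat p_r)^2 .
\end{equation}
For $\phi(z)=z\log z-z+1$ the subscript is dropped, and $\hth$ is the
quasi-maximum likelihood estimator (QMLE). We write $X^2=X^2(Y,\hth)$. Since
$d$ may vary, the notation $T\approx\chi^2_d$ will mean
\[
\sup_{z}|\Pr(T\le z)-\Pr(\chi^2_d\le z)|\longrightarrow0 .
\]

Products, quotients, functions, absolute values and inequalities of vectors are
understood coordinatewise. The Euclidean norm is $|\cdot|_2$, and $\|\cdot\|$
is the norm of $\ip{u}{u'}=\sum_rp_ru_ru_r'$. The letters $c,C$ denote positive
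constants. Let $\mathcal M$ be the column space of $W_1=(1_M,W)$, and put
\[
(\kappa_{rs})=W_1\left(W_1^T\diag(p)W_1\right)^{-1}W_1^T,\qquad
h=\max_r\kappa_{rr},\qquad \Lambda=\max_r\sum_s|\kappa_{rs}|p_s .
\]
Then $P=(\kappa_{rs}p_s)$ is the $\ip{\cdot}{\cdot}$-orthogonal projector onto
$\mathcal M$. The leverage $h$ is the maximum of $\|t\|_\infty^2/\|t\|^2$ over
$\mathcal M\setminus\{0\}$. Moreover, $M_0+1\le h\le1/p_{\min}$ and
$1\le\Lambda\le\sqrt h$. The conditions to be used are the following.
\begin{itemize}
\item[(A)] $M_0=O(\sqrt M)$, \ $\Lambda^2h\log M=o(K)$ \ and \
$\Lambda h^2=o(L\sqrt M)$.
\item[(B)] There is a set $\mathcal E$ of $o(M)$ cells such that
$L\sqrt M\,p_*\to\infty$, where $p_*=\min_{r\notin\mathcal E}p_r$.
\item[(C)] $\sigma=\sum_r(Kp_r)^{-1}=o(\sqrt M)$, \ $\log M=o(Kp_{\min})$ \ and
\ $hM=o(m)$.
\end{itemize}
Since $p_*=O(1/M)$, (B) implies $L/\sqrt M\to\infty$. For fixed $W$ and $p$,
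the three conditions together are equivalent to $L\to\infty$.

Put $a_\ell=n_\ell/n_+\le1/K$ and $v_\ell=n_\ell\vartheta_\ell/V\le1/L$, so that
$\sum a_\ell=\sum v_\ell=1$. Put $\varepsilon=h/K$, which under (A) may be
taken to be at most $1$, and note that $m\varepsilon^2=h^2/L$. Define
\[
x_\ell=\frac{Y^{(\ell)}-n_\ell p}{n_+p},\qquad y_\ell=Px_\ell,\qquad
Z_\ell=\sqrt{mp}\,x_\ell .
\]
Their sums over $\ell$ are denoted by $x$, $y$ and $S$, and
$U_r=\sum_\ell Z_{\ell r}^2$. From (\ref{mom}) and
$0\le Y_r^{(\ell)}\le n_\ell$,
\begin{equation}\label{Z}
\Var[Z_\ell]=v_\ell(I-\sqrt p\sqrt p^{\,T}),\quad
\E|Z_{\ell r}|\le2a_\ell\sqrt{mp_r},\quad
Z_{\ell r}^2\le\frac1{Lp_r},\quad |x_{\ell r}|\le\frac1{Kp_r}.
\end{equation}
Furthermore, $y_{\ell r}=n_+^{-1}\sum_s(\kappa_{rs}-1)Y_s^{(\ell)}$, where
$(\kappa_{rs}-1)$ is positive semidefinite and
$\sum_sp_s(\kappa_{rs}-1)^2=\kappa_{rr}-1$. Hence
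\begin{equation}\label{y}
|y_{\ell r}|\le\varepsilon,\qquad
\sum_\ell\E y_{\ell r}^2\le\frac hm\le\varepsilon,\qquad
m\|y_\ell\|^2\le\frac hL,\qquad m\sum_\ell\E\|y_\ell\|^2=M_0 .
\end{equation}
Finally, let $D_r=s_r^2/(Vp_r)$ and $b_{\ell k}=1/(N-1)$. Then
\begin{equation}\label{D}
D_r=U_r-\sum_{\ell\ne k}b_{\ell k}Z_{\ell r}Z_{kr},\qquad 0\le D_r\le2U_r,\qquad
b_{\ell k}=b_{k\ell},\qquad\sum_{k:\,k\neq\ell}b_{\ell k}^2\le1 .
\end{equation}

The first result represents the QMLE by a smooth function of $y$ that is
defined for all samples. Choose $\psi\in C^2(\mathbb R)$ with
$\psi(z)=e^z-1-z$ for $|z|\le1/(8\Lambda)$, $|\psi''|\le2$ everywhere, and
$\psi''(z)=0$ for $|z|\ge1/(4\Lambda)$. Then
$|\psi'(z)|\le\min\{2|z|,1/(2\Lambda)\}$ and $|\psi(z)|\le\min\{z^2,|z|/2\}$.
Let $|P|$ be the matrix of absolute values of the entries of $P$, and put
\[
R=\sum_{i\ge0}\left(\frac{|P|}{2\Lambda}\right)^i,\qquad B=I+R|P| .
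\]
These matrices are non-negative, with row sums at most $2$ and $3\Lambda$
respectively.

\begin{lemma}\label{qmle}
For each $y\in\mathbb R^M$ the equation $\delta+P\psi(\delta)=y$ has a unique
solution. It is a $C^2$ function of $y$, with $\|\delta\|\le2\|y\|$ and
$\|\delta-y\|\le\|\delta\|_\infty\|\delta\|$, and its directional derivatives
satisfy
\begin{equation}\label{der}
|\partial_u\delta|\le R|u|,\qquad
|\partial_u\partial_{u'}\delta|\le2R|P|\big((R|u|)(R|u'|)\big).
\end{equation}
Under (A), with $y=Px$, one has $\Lambda\|\delta\|_\infty=o_p(1)$. With
probability tending to one the QMLE exists and $p(\hth)=pe^{\delta}$.
\end{lemma}

\begin{proof}
The map $\delta\mapsto y-P\psi(\delta)$ is a contraction for
$\|\cdot\|_\infty$. The two norm bounds follow from
$\|P\psi(\delta)\|\le\|\psi(\delta)\|$. By its Neumann series, the inverse of
$I+P\,\diag(\psi'(\delta))$ exists and is dominated entrywise by $R$. The
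implicit function theorem and two differentiations give (\ref{der}). In
particular $|\delta|\le R|y|$.

By (\ref{y}) and Bernstein's inequality,
$\Pr(\|y\|_\infty>z)\le2M\exp\{-z^2/(3\varepsilon)\}$ for $0<z\le1$. Thus (A)
gives $\Lambda\|\delta\|_\infty=o_p(1)$. The equation shows that
$\delta\in\mathcal M$, and when $\|\delta\|_\infty\le1/(8\Lambda)$ it becomes
$P(e^\delta)=P(\widehat p/p)$. This says that $pe^\delta$ is a probability
vector of the model with $W^T(pe^\delta)=W^T\widehat p$. These are the score
equations of a strictly concave quasi-log-likelihood.
\end{proof}

Put $w=-\delta+\psi(-\delta)$ and $f=\sqrt{mp}\,\psi(-\delta)$. With probability
tending to one, $1+w=p/p(\hth)$. The next lemma controls the effect of these
estimated weights, taking into account their dependence on the data.

\begin{lemma}\label{weights}
Under (A), for any non-random coefficients with $|c_{\ell k}|\le2$,
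\[
\sum_{\ell\ne k}c_{\ell k}\,w^T(Z_\ell Z_k)=o_p(\sqrt M)\qquad\text{and}\qquad
f^TS=o_p(\sqrt M).
\]
\end{lemma}

\begin{proof}
For a function $F$ of $(x_1,\dots,x_N)$, let $F^{(j)}$ be its value when $x_j$
is replaced by $0$, and let $\nabla_jF=F-F^{(j)}$. If each random vector
$u_\ell$ does not depend on $x_\ell$, then
\begin{equation}\label{ES}
\E\Big(\sum_\ell u_\ell^TZ_\ell\Big)^2\le
\max_\ell\Big\{\E|u_\ell|_2^2+\sum_{j\ne\ell}\E|\nabla_ju_\ell|_2^2\Big\}.
\end{equation}
This follows from the projection argument behind the inequality of Efron and
Stein (1981). Let $F_\ell=u_\ell^TZ_\ell$, and let $\Delta_j$ subtract the
conditional mean given all clusters except the $j$-th. The $\Delta_j$ are
commuting orthogonal projectors and $\Delta_\ell F_\ell=F_\ell$. So for
$j\ne\ell$,
\[
\E[F_\ell F_j]=\E[\Delta_jF_\ell\,\Delta_\ell F_j]
\le\tfrac12\E(\Delta_jF_\ell)^2+\tfrac12\E(\Delta_\ell F_j)^2 .
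\]
Now $\E(\Delta_jF_\ell)^2\le\E(\nabla_jF_\ell)^2\le
v_\ell\E|\nabla_ju_\ell|_2^2$ and $\E F_\ell^2\le v_\ell\E|u_\ell|_2^2$, which
gives (\ref{ES}).

Let $\eta_\ell=R|y_\ell|$ and $\Gamma_r=\sum_\ell\eta_{\ell r}^2$. The vector
$\eta_\ell$ depends only on cluster $\ell$. By (\ref{y}),
$\eta_{\ell r}\le2\varepsilon$, $\E\Gamma_r\le4\varepsilon$ and
$\E\Gamma_r^2\le C\varepsilon^2$. Bounding the $k$-th term of $\Gamma_s$ by
$4\varepsilon^2$ leaves a variable independent of $Z_k$. Hence, for all $r,s$,
\begin{equation}\label{Gam}
\E[\Gamma_sU_r]\le C\varepsilon,\qquad \E[\Gamma_s^2U_r]\le C\varepsilon^2 .
\end{equation}
Integration of (\ref{der}) gives, for $\ell\ne k$,
\begin{equation}\label{diff}
|\nabla_\ell w|\le C\eta_\ell,\quad
|\nabla_\ell\nabla_kw|\le CB(\eta_\ell\eta_k),\quad
|\nabla_\ell f|\le C\sqrt{mp}\,(|\delta^{(\ell)}|+\varepsilon)\eta_\ell .
\end{equation}
For independent centered pairs $(\alpha_\ell,\alpha'_\ell)$,
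\[
\E\Big[\Big(\sum\alpha_\ell\Big)^2\Big(\sum\alpha'_\ell\Big)^2\Big]\le
\sum\E[\alpha_\ell^2\alpha_\ell'^2]+3\sum\E\alpha_\ell^2\sum\E\alpha_\ell'^2 .
\]
Together with $|w|\le2|\delta|\le2R|y|$ and (\ref{y}), this yields
\begin{equation}\label{mom4}
\E\delta_r^2\le C\varepsilon,\qquad\E\delta_r^4\le C\varepsilon^2,\qquad
\E[w_r^2\tS_r^2]\le C\varepsilon,
\end{equation}
for any $\tS=\sum c_\ell Z_\ell$ with non-random $|c_\ell|\le2$. Both
(\ref{diff}) and (\ref{mom4}) remain true when some $x_j$ are replaced by $0$.

Insert $w=w^{(k)}+\nabla_kw^{(\ell)}+\nabla_\ell\nabla_kw$ in the $(\ell,k)$
term of the double sum, and call the three resulting sums $I_1,I_2,I_3$.

First, $I_1=\sum_ku_k^TZ_k$ with $u_k=w^{(k)}\tS_k$ and
$\tS_k=\sum_{\ell\ne k}c_{\ell k}Z_\ell$. Here $\E|u_k|_2^2\le C\varepsilon M$
and
\[
|\nabla_ju_k|\le C\eta_j|\tS_k^{(j)}|+C(|w^{(k)(j)}|+\varepsilon)|Z_j| .
\]
In each product the two factors are independent. So (\ref{ES}) gives
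$\E I_1^2\le C\varepsilon M=o(M)$.

Second, $I_2=\sum_\ell u_\ell^TZ_\ell$, now with
$u_\ell=\sum_{k\ne\ell}c_{\ell k}(\nabla_kw^{(\ell)})Z_k$, for which
\[
\nabla_ju_\ell=c_{\ell j}(\nabla_jw^{(\ell)})Z_j+
\sum_{k\ne j,\ell}c_{\ell k}(\nabla_j\nabla_kw^{(\ell)})Z_k .
\]
By (\ref{diff}) and the Cauchy--Schwarz inequality,
\[
u_{\ell r}^2+\sum_{j\neq\ell}(\nabla_ju_\ell)_r^2\le
CU_r\Big(\Gamma_r+\Lambda\sum_sB_{rs}\Gamma_s^2\Big).
\]
Thus (\ref{ES}) and (\ref{Gam}) give
$\E I_2^2\le C(\varepsilon+\Lambda^2\varepsilon^2)M=o(M)$.

Third, by (\ref{diff}) and (\ref{Z}),
\[
\E|I_3|\le C\Lambda\varepsilon^2\sum_r\Big(\sum_\ell\E|Z_{\ell r}|\Big)^2
\le C\Lambda h^2/L=o(\sqrt M).
\]

For the last assertion, write
$f^TS=\sum_\ell(f^{(\ell)})^TZ_\ell+\sum_\ell(\nabla_\ell f)^TZ_\ell$. By
(\ref{ES}), (\ref{diff}) and (\ref{mom4}), the first sum has second moment at
most $Cm\varepsilon^2=o(\sqrt M)$. Since $\delta^{(\ell)}$ is independent of
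$Z_\ell$, the second has mean absolute value at most
\[
Cm\varepsilon\sum_\ell a_\ell\big(\E\|\delta^{(\ell)}\|+\varepsilon\big)
\le C\big(\sqrt{M_0h^2/L}+h^2/L\big)=o(\sqrt M).
\]
\end{proof}

Let $H=\diag(p)^{1/2}P\,\diag(p)^{-1/2}$ and $\Pi=I-H$. These are Euclidean
orthogonal projectors, $\Pi$ has rank $d$, and $\Var[\Pi Z_\ell]=v_\ell\Pi$.
Put
\[
\hD=(M-1)\frac{\vt}{\vartheta},\qquad Q=\sum_{\ell\ne k}Z_\ell^T\Pi Z_k .
\]
Terms of $Q$ belonging to different unordered pairs are uncorrelated, so
$\E Q^2\le2d$.

\begin{theorem}\label{exp}
If (A) holds and $L\to\infty$, then
\begin{equation}\label{e1}
X^2/\vartheta-\hD=Q-M_0+o_p(\sqrt M),\qquad
\hD=(1+o_p(1))\Big(\sum_rU_r+o_p(\sqrt M)\Big).
\end{equation}
If in addition $\vt/\vartheta\to1$ in probability, then
\begin{equation}\label{e2}
X^2/\vt=d+Q+o_p(\sqrt M).
\end{equation}
\end{theorem}

\begin{proof}
With probability tending to one, $\hD=\sum_r(1+w_r)D_r$ and
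\[
X^2/\vartheta=m\ip{e^{-\delta}}{(x-e^\delta+1)^2}
=\sum_r(1+w_r)S_r^2+2m\ip{w}{x}-m\ip{w}{e^\delta-1}.
\]
Because $\delta\in\mathcal M$, the middle term is $-2m\ip{\delta}{y}+2f^TS$.
Also $-m\ip{w}{e^\delta-1}=m\|\delta\|^2(1+o_p(1))$. Lemma \ref{qmle} and
(\ref{y}) give $m\|\delta\|^2=O_p(\sqrt M)$ and
$m\|\delta-y\|^2=o_p(\sqrt M)$. By Lemma \ref{weights}, the last two terms
therefore add up to $-m\|y\|^2+o_p(\sqrt M)$, and $m\|y\|^2=|HS|_2^2$.
Subtracting $\hD$, and using (\ref{D}) and Lemma \ref{weights} with
$c_{\ell k}=1+b_{\ell k}$, we get
\begin{equation}\label{e3}
m\ip{e^{-\delta}}{(x-e^\delta+1)^2}-\hD
=\sum_{\ell\ne k}(1+b_{\ell k})Z_\ell^TZ_k-|HS|_2^2+o_p(\sqrt M).
\end{equation}
The sum $\sum_{\ell\ne k}b_{\ell k}Z_\ell^TZ_k$ has second moment at most
$2M\sum_{\ell\neq k}b_{\ell k}^2v_\ell v_k\le2M/L=o(M)$. This also proves the
second relation in (\ref{e1}). What remains on the right of (\ref{e3}) is
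$Q-\sum_\ell|HZ_\ell|_2^2$. By (\ref{y}), the last sum has mean $M_0$ and
variance at most $M_0h/L=o(\sqrt M)$, which proves the first relation. Finally,
\[
X^2/\vt=M-1+(\vartheta/\vt)\,(X^2/\vartheta-\hD)
\]
and $Q-M_0=O_p(\sqrt M)$, so (\ref{e2}) follows.
\end{proof}

\begin{theorem}\label{chi}
Under (A) and (B), $\vt/\vartheta\to1$ in probability, and the overdispersed
chi-square GOF test-statistic satisfies $X^2/\vt\approx\chi^2_d$.
\end{theorem}

\begin{proof}
Let $J$ be the diagonal projector onto the cells outside $\mathcal E$. Since
$\sum_r(Y_r^{(\ell)})^2\le n_\ell^2$, one has $|JZ_\ell|_2^2\le2/(Lp_*)$. Thus
\[
|JZ_\ell|_2^2+|HZ_\ell|_2^2\le\beta:=\frac2{Lp_*}+\frac hL=o(\sqrt M).
\]
The variable $\sum_rU_r$ has mean $M-1$. Its part over $\mathcal E$ is
non-negative with mean $o(M)$. The rest, $\sum_\ell|JZ_\ell|_2^2$, has variance
at most $\beta M$. Hence (\ref{e1}) gives $\vt/\vartheta\to1$, and (\ref{e2})
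applies.

The distribution of $Q$ is found by Lindeberg replacement, as in Rotar' (1979).
Let $Z'_\ell$ be independent centered normal vectors, independent of the data,
with $\Var[Z_\ell']=\Var[Z_\ell]$. Put
$\tS_\ell=\sum_{k<\ell}Z_k'+\sum_{k>\ell}Z_k$, and let $Q'$ be $Q$ computed
from the $Z_\ell'$. The form $Q$ is affine in each $Z_\ell$. So for a bounded
function $F$ with three bounded derivatives, and $\omega(z)=\min(z^2,|z|^3)$,
\begin{equation}\label{lind}
\big|\E F(Q/\sqrt M)-\E F(Q'/\sqrt M)\big|\le
C\sum_\ell\sum_{\zeta\in\{Z_\ell,Z_\ell'\}}
\E\,\omega\big(\zeta^T\Pi\tS_\ell/\sqrt M\big).
\end{equation}
Write $\Pi=(I-J)+\Omega$, where $\Omega=J-H$ has operator norm at most $1$, and
use $\omega(z+z')\le8\omega(z)+8\omega(z')$. The part $I-J$ contributes $o(1)$,
because $\E(\zeta^T(I-J)\tS_\ell)^2\le v_\ell\,\#\mathcal E$.

For the other part, $\E(\zeta^T\Omega\tS_\ell)^2\le v_\ell M$,
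$|Z_\ell^T\Omega Z_k|\le\beta$ and $|\Omega Z_\ell|_2^2\le2\beta$. Given
$Z_\ell$, the variable $Z_\ell^T\Omega\tS_\ell$ is a sum of independent centered
terms, each normal or bounded by $\beta$. Therefore
\[
\E(Z_\ell^T\Omega\tS_\ell)^4\le
\E\big[3|\Omega Z_\ell|_2^4+\beta^2|\Omega Z_\ell|_2^2\big]
\le(6\beta+\beta^2)v_\ell M .
\]
Conditioning instead on $\tS_\ell$,
\[
\E(Z_\ell'^T\Omega\tS_\ell)^4\le3v_\ell^2\,\E|\Omega\tS_\ell|_2^4
\le3v_\ell^2(6M^2+2\beta M).
\]
Both bounds are $o(v_\ell M^2)$, uniformly in $\ell$. By the Cauchy--Schwarz
inequality the third absolute moments are $o(v_\ell M^{3/2})$, so (\ref{lind})
tends to zero.

Now $Q'=|\Pi\sum_\ell Z_\ell'|_2^2-\sum_\ell|\Pi Z_\ell'|_2^2$. The first term
is exactly $\chi^2_d$. The second has mean $d$ and variance at most $2d/L$.
Every subsequence has a further one on which either $M$ and $d$ are constant,
or $M\to\infty$ and $d/M\to1$. On it, $(\chi^2_d-d)/\sqrt M$ and
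$(X^2/\vt-d)/\sqrt M$ have the same continuous limit distribution. P\'olya's
theorem completes the proof.
\end{proof}

\begin{remark}\rm
Theorem \ref{chi} becomes false if $\vt$ is replaced by the true design effect.
Take $M_0=0$, so that $p$ is uniform, and $n$-inflated clusters with fixed
$n\ge2$ and $0<\rho^2<1$. Let $N/\sqrt M\to\infty$ and $N/M\to0$. Then
\[
X^2/\vartheta=Q+\frac1V\sum_\ell\Big(M\sum_r(Y_r^{(\ell)})^2-n^2\Big).
\]
The variables $\sum_r(Y_r^{(\ell)})^2$ are bounded, and their variance is
bounded away from zero. The last term is thus asymptotically normal with
standard deviation of order $M/\sqrt N$, which exceeds the order $\sqrt M$ of
the spread of $\chi^2_d$. Division by $\vt$ removes this fluctuation.
\end{remark}

The next theorem shows that (B) cannot be weakened, whatever the sequence of
cell probabilities.

\begin{theorem}\label{nec}
Assume (A), and let the clusters be $n$-inflated, where $n$ and $\rho^2$ may
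vary and $\liminf n\rho^2>0$. Then the two conclusions of Theorem \ref{chi}
hold together if and only if (B) holds. If also $p_{\min}\ge c/M$ and
$L\to\infty$, then $X^2/\vt\approx\chi^2_d$ if and only if
$L/\sqrt M\to\infty$.
\end{theorem}

\begin{proof}
Suppose that both conclusions hold. The number
$\gamma=n\rho^2/\vartheta\le1$ is bounded away from zero, and
$N\rho^2=\gamma L$.

Let $\mathcal S$ be a set of cells with $N\rho^2p(\mathcal S)$ bounded along a
subsequence. The event that no clumped cluster falls in $\mathcal S$ then has
probability bounded away from zero. Given this event, $\sum_rU_r$ has mean
\[
\frac{M-1-\gamma\sum_{r\in\mathcal S}(1-p_r)}{1-\rho^2p(\mathcal S)} .
\]
Also $\hD\le(1+o_p(1))\sum_rU_r$, because $D_r\le NU_r/(N-1)$. If
$\sum_{r\in\mathcal S}(1-p_r)\ge cM$, Markov's inequality contradicts
$\vt/\vartheta\to1$. Taking $\mathcal S$ to be the whole table shows that
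$L\to\infty$. Taking it to be the least likely cell shows that
$Lp_{\min}\to\infty$ on any subsequence with $M$ bounded.

If (B) fails, then along a subsequence at least $cM$ cells satisfy
\begin{equation}\label{bad}
L\sqrt M\,p_r\le C_0
\end{equation}
for a constant $C_0$. By the previous paragraph $M\to\infty$ along it. By
(\ref{e2}), $Q/\sqrt{2M}$ converges to $\mathcal N(0,1)$. We now modify $Q$
three times, each time by $o_p(\sqrt M)$.

First replace $\Pi$ by $I$. The change has second moment at most $2M_0$.

Next regard each clumped cluster as one unit of weight $t_i=n$, and each
remaining individual as a unit of weight $t_i=1$. The cells $r_i$ of the units
are independent draws from $p$. Adding the pairs of units within a cluster
gives
\begin{equation}\label{units}
\frac1V\sum_{i\ne j}t_it_j\left(\frac{\mathrm I\{r_i=r_j\}}{p_{r_i}}-1\right).
\end{equation}
The brackets have mean zero and variance $M-1$, and they are uncorrelated for
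different unordered pairs. So the added terms have second moment at most
$2MNn^2/V^2\le2M/N$.

Finally, add or delete units so that the numbers of units of the two kinds
become independent Poisson variables with the original means $N\rho^2$ and
$Nn(1-\rho^2)$. The sum of $t_i^2/V$ is $O_p(n/\sqrt V)=O_p(L^{-1/2})$ over the
units added or deleted, and $O_p(1)$ over all units. The change in
(\ref{units}) thus has conditional second moment $O_p(M/\sqrt L)$.

The numbers $A_r$ and $A_r'$ of units of the two kinds in cell $r$ are now
independent Poisson variables. Put
\[
\zeta_r=\frac{(nA_r+A_r'-Nnp_r)^2-n^2A_r-A_r'}{Vp_r}.
\]
These variables are independent, with mean $0$ and variance $2$. Their sum
differs from (\ref{units}) by $\{(\sum t_i-Nn)^2-\sum t_i^2\}/V=O_p(1)$. Hence
$\sum_r\zeta_r/\sqrt{2M}$ converges to $\mathcal N(0,1)$, and Feller's converse
of the Lindeberg theorem gives
\begin{equation}\label{feller}
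\frac1M\sum_r\E\Big(\zeta_r-\frac{\sqrt M}{2C_0}\Big)_+^2\longrightarrow0 .
\end{equation}
For a cell satisfying (\ref{bad}),
$\alpha_r=\E A_r=\gamma Lp_r\le C_0/\sqrt M$. So for large $N$,
\[
\E[\zeta_r\mid A_r=2]=\frac{(2-\alpha_r)^2-2}{Lp_r}\ge\frac1{Lp_r}
\ge\frac{\sqrt M}{C_0}.
\]
By Jensen's inequality, its term in (\ref{feller}) is at least
$\Pr(A_r=2)/(2Lp_r)^2=e^{-\alpha_r}\gamma^2/8$. There are at least $cM$ such
cells, which contradicts (\ref{feller}). Thus (B) holds.

If $p_{\min}\ge c/M$ and $L\to\infty$, then
$\Var[\sum_rU_r]\le2M/(Lp_{\min})=o(M^2)$. In this case $\vt/\vartheta\to1$
follows from (\ref{e1}), and (B) is equivalent to $L/\sqrt M\to\infty$.
\end{proof}

Other divergences, including the likelihood ratio, are treated under (C).

\begin{theorem}\label{div}
Assume (A), (B) and (C), and let $\phi_1,\phi_2$ be fixed admissible functions.
Then $\hth_{\phi_2}$ exists with probability tending to one,
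$\vt_{\phi_2}/\vartheta\to1$ in probability, and the overdispersed divergence
based GOF test-statistic satisfies
\[
\frac{T^{\phi_1}(Y,\hth_{\phi_2})}{\vt_{\phi_2}}\approx\chi^2_d .
\]
If $M$ is bounded, two continuous derivatives of $\phi_1$ and $\phi_2$ near $1$
suffice.
\end{theorem}

\begin{proof}
By (\ref{Z}), (C) and Bernstein's inequality, $\|x\|_\infty=o_p(1)$. Put
$\Xi_j=m\sum_rp_rx_r^j$. For large $N$,
\begin{equation}\label{sig}
\sum_r\frac1{mp_r}\Big(1+\frac1{Lp_r}\Big)\le2\sigma .
\end{equation}
Since $\sum_\ell\E Z_{\ell r}^4\le1/(Lp_r)$, it follows that
$\E\Xi_4\le C\sigma$. Next,
\[
\Xi_3=\sum_{\ell,r}x_{\ell r}Z_{\ell r}^2+\sum_ku_k^TZ_k,\qquad
u_k=(mp)^{-1/2}\Big((S-Z_k)^2+2\sum_{\ell\ne k}Z_\ell^2\Big).
\]
Here $\nabla_ju_k=(mp)^{-1/2}\big(2Z_j(S-Z_k-Z_j)+3Z_j^2\big)$. So (\ref{ES})
and (\ref{sig}) give
\begin{equation}\label{cub}
\Xi_3=\sum_{\ell,r}x_{\ell r}Z_{\ell r}^2+O_p(\sqrt\sigma).
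\end{equation}
The sum in (\ref{cub}) has mean absolute value at most $\sigma$. Thus $\Xi_3$
and $\Xi_4$ are $o_p(\sqrt M)$.

Write $p(\theta)=pe^t$ with $t\in\mathcal M$. For admissible $\phi$,
\[
T^\phi(Y,\theta)/\vartheta=m\sum_rp_rF(x_r,t_r),\qquad
F(a,z)=\frac{2}{\phi''(1)}\,e^z\phi\big((1+a)e^{-z}\big).
\]
The function $u\mapsto u\phi(1/u)$ is convex, with minimum $0$ and positive
second derivative at $u=1$. Hence, for $|a|\le1/2$,
$F(a,z)\ge c\min\{(z-\log(1+a))^2,1\}$. It follows that
$\min(z^2,1)\le C(F(a,z)+a^2)$, while $F(a,0)\le Ca^2$. So when
$\|x\|_\infty\le1/2$, every $\theta$ at which $T^\phi$ does not exceed its value
at the true parameter satisfies
\[
\min(\|t\|_\infty^2,1)\le h\sum_rp_r\min(t_r^2,1)\le Ch\|x\|^2=O_p(hM/m)=o_p(1).
\]
The first inequality uses $\|t\|_\infty^2\le h\|t\|^2$. With probability
tending to one this set of parameters is compact. So $\hth_{\phi_2}$ exists,
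and $p(\hth_{\phi_2})=pe^{\widehat t}$ with $\|\widehat t\,\|_\infty=o_p(1)$.

Put $c_3=\phi'''(1)/(3\phi''(1))$ and $c_4=\phi''''(1)/(12\phi''(1))$. Near the
origin, the $z$-derivative of $F(a,z)-(a-z)^2$ is $O(a^2+z^2)$. Therefore
\[
F(a,z)=(a-z)^2+c_3a^3+(c_4+o(1))a^4+O(a^2|z|+|z|^3).
\]
For any random $\theta$ with $\|t\|_\infty=o_p(1)$, summation gives
\begin{equation}\label{tay}
T^\phi(Y,\theta)/\vartheta=m\|x-t\|^2+c_3\Xi_3+(c_4+o_p(1))\Xi_4
+O_p\big(\sqrt{m\Xi_4}\,\|t\|+m\|t\|_\infty\|t\|^2\big).
\end{equation}
Since $m\|x-t\|^2=|\Pi S|_2^2+m\|y-t\|^2$ and $m\|y\|^2=O_p(\sqrt M)$, this
implies
\begin{equation}\label{tay2}
T^\phi(Y,\theta)/\vartheta=|\Pi S|_2^2+(1+o_p(1))\,m\|y-t\|^2+o_p(\sqrt M).
\end{equation}
For bounded $M$, (\ref{tay2}) already follows from $F(a,z)=(1+o(1))(a-z)^2$,
which needs only two continuous derivatives.

Recall that $m\|y-\delta\|^2=o_p(\sqrt M)$. Comparing $\widehat t$ with
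$\delta$ in (\ref{tay2}) for $\phi=\phi_2$, minimality gives
$m\|y-\widehat t\,\|^2=o_p(\sqrt M)$. Applying (\ref{tay2}) to $\phi_1$ and to
Pearson's statistic, we obtain
$T^{\phi_1}(Y,\hth_{\phi_2})/\vartheta=X^2/\vartheta+o_p(\sqrt M)$.

It remains to compare the denominators. For $t=\widehat t$ or $t=\delta$, by
(\ref{D}), (\ref{sig}) and $\E U_r^2\le1+1/(Lp_r)$,
\[
\Big|\sum_r(e^{-t_r}-1)D_r\Big|\le
C\sqrt m\,\|t\|\Big(\sum_r\frac{U_r^2}{mp_r}\Big)^{1/2}
=O_p(M^{1/4}\sqrt\sigma)=o_p(\sqrt M).
\]
Thus $(M-1)\vt_{\phi_2}/\vartheta=\hD+o_p(\sqrt M)$. The test-statistic
therefore equals $X^2/\vt+o_p(\sqrt M)$, and the result follows from Theorem
\ref{chi}.
\end{proof}

For uniform $p$, the first part of (C) is $N/M^{3/2}\to\infty$. At the boundary
of this range the approximation acquires a bias.

\begin{theorem}\label{bias}
Let $p$ be uniform and $h$ bounded, and let the clusters be $n$-inflated with
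fixed $n$ and $\rho^2$. If $M^{3/2}/m\to\tau\in(0,\infty)$, then for every
admissible $\phi$,
\[
\frac{T^\phi(Y,\hth)/\vt-d}{\sqrt{2d}}\overset{\mathcal L}{\longrightarrow}
\mathcal N(\mu,1),\qquad
\mu=\frac{\tau}{\sqrt2}\cdot\frac{4s\,\phi'''(1)+3\phi''''(1)}{12\,\phi''(1)},
\qquad s=\frac{1+(n^2-1)\rho^2}{\vartheta^2}.
\]
\end{theorem}

\begin{proof}
Conditions (A) and (B) hold, $\|x\|_\infty=o_p(1)$, $\sigma=O(\sqrt M)$ and
$m\|\delta\|^2=O_p(1)$. Hence (\ref{cub}) and (\ref{tay}) remain valid, and
\[
(T^\phi(Y,\hth)-X^2)/\vartheta=c_3\Xi_3+c_4\Xi_4+o_p(\sqrt M).
\]
Each cluster contributes at most $(M/K)(2M/L)=O(1/M)$, in absolute value, to
the sum in (\ref{cub}). The variance of that sum thus tends to zero. The third
central moment of $Y_r^{(\ell)}$ is $ns\vartheta^2p_r(1-p_r)(1-2p_r)$. It
follows that $\Xi_3=(s+o_p(1))M^2/m$.

Next, $\Xi_4=(M/m)\sum_rS_r^4$. Since $Z_{\ell r}^2\le M/L\to0$, the pair
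$(S_1,S_2)$ converges to a pair of independent standard normal variables. By
Bernstein's inequality all its moments converge too. The $S_r$ are
exchangeable, so $M^{-1}\sum_rS_r^4\to3$ in mean square, and
$\Xi_4=(3+o_p(1))M^2/m$. Theorem \ref{chi} now gives the result.
\end{proof}

For $n\ge2$, $s$ ranges over a non-degenerate interval as $\rho^2$ varies. So
unless $\phi'''(1)=\phi''''(1)=0$, the requirement $\sigma=o(\sqrt M)$ cannot be
relaxed to $\sigma=O(\sqrt M)$.

\section{Goodness-of-fit (GOF) test-statistics in growing tables for unequal
cluster sizes}\label{sec3}

Sort the clusters into groups by size. Group $g$ contains $N_g$ clusters and
has mean table $\overline Y^{(g)}$. The number of groups is unrestricted, and
all sizes may be different. The estimator $\vt_\phi$ is defined by
(\ref{deff}) with
\[
s_r^2=\sum_{g:\,N_g\ge2}\frac{N_g}{N_g-1}\sum_{\ell\in g}
\big(Y_r^{(\ell)}-\overline Y_r^{(g)}\big)^2
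+{\sum_\ell}'\big(Y_r^{(\ell)}-n_\ell\widehat p_r\big)^2,
\]
where $\sum'$ runs over the clusters whose size occurs only once. If there are
no such clusters, this is exactly the estimator used by Alonso-Revenga et al.\
(2016).

The following theorem is the main result of the paper. In the setting of their
Theorem 3.3, $W$ and $p$ are fixed and $L$ is of order $N$, so (A), (B) and (C)
hold automatically.

\begin{theorem}\label{main}
Let independent clusters of arbitrary sizes satisfy (\ref{mom}), and assume
$H_0$, (A) and (B). Then the QMLE exists with probability tending to one, and
\[
\frac{\vt}{\vartheta}\overset{P}{\longrightarrow}1,\qquad
\frac{X^2(Y,\hth)}{\vt}\approx\chi^2_{M-M_0-1}.
\]
If (C) also holds, then for all fixed admissible $\phi_1,\phi_2$ the estimator
$\hth_{\phi_2}$ exists with probability tending to one, and
\[
\frac{\vt_{\phi_2}}{\vartheta}\overset{P}{\longrightarrow}1,\qquad
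\frac{T^{\phi_1}(Y,\hth_{\phi_2})}{\vt_{\phi_2}}\approx\chi^2_{M-M_0-1}.
\]
For bounded $M$, two continuous derivatives of $\phi_1,\phi_2$ near $1$ suffice.
\end{theorem}

\begin{proof}
Only (\ref{D}) has to be replaced. Put $b_{\ell k}=1/(N_g-1)$ if $\ell\ne k$
both lie in group $g$, and $b_{\ell k}=0$ otherwise. These coefficients are
symmetric and $\sum_kb_{\ell k}^2\le1$. A group with $N_g\ge2$ contributes
\[
\sum_{\ell\in g}Z_{\ell r}^2-\sum_{\ell\ne k\in g}b_{\ell k}Z_{\ell r}Z_{kr}
\]
to $D_r=s_r^2/(Vp_r)$, and this lies between $0$ and
$2\sum_{\ell\in g}Z_{\ell r}^2$. A cluster alone in its group contributes
$(Z_{\ell r}-a_\ell S_r)^2$. Since $\sum_\ell a_\ell^2\le1/K$,
\[
D_r=U_r-\sum_{\ell\ne k}b_{\ell k}Z_{\ell r}Z_{kr}+\xi_r,\qquad
0\le D_r\le2U_r+2S_r^2/K,
\]
where $\xi_r=S_r^2\sum'a_\ell^2-2S_r\sum'a_\ell Z_{\ell r}$ satisfies
$\E|\xi_r|\le3/K$. By (B), the two new terms obey
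\[
\sum_r\big(|\xi_r|+2S_r^2/K\big)=O_p(M/K)=o_p(\sqrt M).
\]
In the proofs of Theorems \ref{exp}, \ref{chi} and \ref{div}, $D_r$ occurs only
in sums over $r$ with weights that are uniformly $O_p(1)$, and errors
$o_p(\sqrt M)$ are allowed in those sums. These proofs therefore apply to
unequal sizes.
\end{proof}

The chi-square test keeps its power in sparse tables. In the next statement a
positive $X^2$ with $\vt=0$ counts as a rejection.

\begin{theorem}\label{power}
Let (\ref{mom}) hold with a probability vector $\pi$ in place of $p$. Let $p$
be a member of (\ref{model}) with $W^Tp=W^T\pi$ and $\pi\le Cp$. Suppose that
(A) holds at $p$, that $L/\sqrt M\to\infty$, and that
\[
\nu=m\sum_r\frac{(\pi_r-p_r)^2}{p_r}\qquad\text{satisfies}\qquad
\frac{\nu}{\sqrt M}\to\infty .
\]
Then the test that refers $X^2/\vt$ to $\chi^2_d$, at any fixed level, has
power tending to one.
\end{theorem}

\begin{proof}
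Redefine $x_\ell=(Y^{(\ell)}-n_\ell\pi)/(n_+p)$ and put $z=\pi/p-1$. Then
$Pz=0$, so $y=P(\widehat p/p-1)$ and the formula for $y_{\ell r}$ is unchanged.
The expression of $D_r$ in terms of the $Z_\ell$ is also unchanged. Variances
under $\pi$ are at most $C$ times those under $p$. Hence (\ref{Z}) and
(\ref{y}) hold as upper bounds, up to constant factors. Lemmas \ref{qmle} and
\ref{weights} and the derivation of (\ref{e3}) use only such upper bounds. The
right side of (\ref{e3}) is $O_p(\sqrt M)$. Expanding
$X^2/\vartheta=m\ip{e^{-\delta}}{(z+x-e^\delta+1)^2}$, we get
\[
X^2/\vartheta-\hD=m\ip{e^{-\delta}}{z^2}+2m\ip{w}{z}+2u^TS+O_p(\sqrt M),\qquad
u=\sqrt{mp}\,z(1+w).
\]
The first term is $\nu(1+o_p(1))$ and the second is $O_p(\sqrt{\nu M_0})$. By
(\ref{ES}) and (\ref{diff}), $\sum_\ell(u^{(\ell)})^TZ_\ell=O_p(\sqrt\nu)$,
while
\[
\sum_\ell\E|(\nabla_\ell u)^TZ_\ell|\le Cm\varepsilon\|z\|=C\sqrt{\nu h^2/L}.
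\]
Thus $X^2/\vartheta-\hD=\nu(1+o_p(1))$. Since $\hD=O_p(M)$, it follows that
$(X^2/\vt-d)/\sqrt M\to\infty$ in probability. The critical value is
$d+O(\sqrt M)$.
\end{proof}

No test improves on this rate in general. With equal sizes and $\rho^2=1$, the
data amount to $m=N$ independent observations. Paninski (2008) showed that no
test of uniformity is then consistent against all alternatives
$\pi_r=(1\pm t)/M$ when $Nt^2=o(\sqrt M)$.

\section{Examples}

Suppose that $L$ is of order $N$. This holds for bounded sizes with
$\vartheta_\ell\ge1$. It also holds for arbitrarily large clusters if
$n_{\max}=O(n_+/N)$ and the common correlation $\rho^2$ is bounded away from
zero.

Consider first the mutual independence of a fixed number $q\ge2$ of variables,
each with $I\to\infty$ categories and marginal probabilities at least $c/I$.
Then $M=I^q$ and $M_0=q(I-1)$. The projector $P$ is the sum of the $q$
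conditional expectations given one variable, minus $q-1$ times the expectation.
Hence $\Lambda\le2q-1$ and $h\le qI/c$. Theorem \ref{main} gives the following.
\begin{itemize}
\item For $q\ge3$, $X^2/\vt\approx\chi^2_d$ whenever $N/\sqrt M\to\infty$. By
Theorem \ref{nec}, the approximation fails for $n$-inflated clusters with fixed
$n$ and $\rho^2>0$ if $N=O(\sqrt M)$ and $N/(I\log I)\to\infty$.
\item For $q=2$, $X^2/\vt\approx\chi^2_{(I-1)^2}$ whenever
$N/(I\log I)\to\infty$. The logarithm cannot be removed. With uniform margins,
$n$-inflated clusters and $Nn\le\frac12I\log I$, the coupon collector theorem
shows that some row is empty with probability tending to one. The QMLE then
does not exist.
\item For $q\ge2$, all admissible pairs $\phi_1,\phi_2$ are covered whenever
$N/M^{3/2}\to\infty$.
\end{itemize}

Closed-form estimators are not required. In any hierarchical model,
$\mathcal M$ is invariant under relabelling of categories, so
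$\kappa_{rr}=M_0+1$ for uniform $p$. If $p_{\min}\ge c/M$, the extremal
description of $h$ gives $h\le(M_0+1)/c$. Since $\Lambda\le\sqrt h$, conditions
(A) and (B) hold as soon as $M_0^2\log M=O(\sqrt M)$ and $N/\sqrt M\to\infty$.
The bound on $M_0$ is met, for example, by the model with all two-factor
interactions of a growing number of binary variables.

Finally, for the power divergences of Cressie and Read (1984),
$\phi''(z)=z^{\lambda-1}$, and the bias in Theorem \ref{bias} is
\[
\mu=\frac{\tau}{12\sqrt2}\,(\lambda-1)(3\lambda+4s-6).
\]
Under multinomial sampling $s=1$, and $\mu$ vanishes at $\lambda=1$ and
$\lambda=2/3$, in agreement with their moment calculations. For $n\ge2$ and
$0<\rho^2<1$ one has $s>1$, so $\lambda=2/3$ loses this property. Only
$\lambda=1$ keeps it for every correlation. Table \ref{tab} gives the resulting
limiting significance levels. They are computed from Theorem \ref{bias} and are
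not simulation results.

\begin{table}[htbp]\centering
\begin{tabular}{lccccc}\hline
$\lambda$ & $-0.5$ & $0$ & $2/3$ & $1$ & $2$\\\hline
$\rho^2=0$ \ ($s=1$) & $0.342$ & $0.120$ & $0.050$ & $0.050$ & $0.241$\\
$\rho^2=1/4$ \ ($s=7/4$) & $0.071$ & $0.030$ & $0.030$ & $0.050$ & $0.502$\\\hline
\end{tabular}
\caption{Limiting significance levels of the overdispersed power divergence
tests at nominal level $0.05$, for $n=5$ and $\tau=4$.\label{tab}}
\end{table}

\end{document}
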